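# Atom Skipping Recovers Almost Every Identifiable Finite Plaid Mixture with a Polynomial Kernel

Claude

*Autonomous unpublished manuscript*

## Abstract

The Plaid Atoms Model (PAM) of Bi and Ji is a nonparametric prior for finding clusters that are present in some groups and absent from others. We study its posterior when the data come from finitely many clusters, the number of groups is fixed, and the group size $n$ grows. The kernel is correctly specified and has moments that are polynomial in its parameter, but its mixtures need not be identifiable. Under mild conditions on the base measure, for every sharing pattern and Lebesgue-almost every true parameter, the posterior concentrates on the generic finite mixtures that reproduce the true moments. If there is only one, its clusters and weights are recovered at a polynomial rate, which is $n^{-1/2}$ up to logarithms under a rank condition. Neither the number of clusters nor the pattern has to be known. We work out the consequences for Gaussian, two-way latent class and topic models. In topic models, the hierarchical Dirichlet process with fixed hyperparameters and group-level concentration at least one cannot locate two topics at any polynomial rate. It shares the guarantees of PAM once that concentration has a gamma prior.

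*Keywords:* Algebraic statistics; Generic identifiability; Hierarchical Dirichlet process; Plaid Atoms Model; Posterior contraction; Topic model.

## 1 Introduction

When related datasets are clustered together, one wants to know what the clusters are and which datasets contain each of them. Bi and Ji (2023) designed PAM for this purpose. It modifies the hierarchical Dirichlet process (HDP) of Teh et al. (2006) by letting each group skip atoms at random. Their evidence that the posterior finds the true clusters comes from Gaussian simulations, and they leave binary and multinomial data to future work.

Two obstacles stand in the way of a theory. First, PAM has infinitely many atoms, so finite mixtures have prior probability zero and Doob's consistency theorem says nothing about them. Second, the usual kernels for categorical data are not identifiable. A mixture of topics is itself a topic, so every document could be declared a cluster of its own. Any information about the clusters must then come from relations among the groups.

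We show that the posterior of PAM uses this information. Our main result, Theorem 1, covers kernels with polynomial moments and almost every finite truth, and it assumes no identifiability. It says that the posterior concentrates on the finite mixtures that match the true moments, even after any prescribed null set of mixtures is discarded. For categorical data, the posterior therefore rules out whatever a valid confidence procedure can rule out. When a single mixture remains, it is recovered at a polynomial rate, nearly parametric under a rank condition.

The proof rests on two properties of the prior. The marginal likelihood of PAM is never smaller, by more than a power of $\log n$, than that of an oracle who knows the sharing pattern. Also, the terms of a polynomial in the weights of PAM almost never cancel. Together these force the large weights of a posterior draw into a pattern that satisfies, identically, every polynomial relation of the true pattern.

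Section 2 reviews the models and earlier results, and Section 3 defines the target of inference. Section 4 states the main theorems, which Section 5 applies to three kernels. Section 6 discusses limitations. Proofs are in the Appendix.

## 2 Review of Models and Asymptotic Results

### 2.1 Models for Multiple Groups

**Review of PAM:** There are $J$ groups of $n$ observations. Given $G_j=\sum_{l\ge1}\pi_{jl}\delta_{\phi_l}$, the observations in group $j$ are i.i.d. from $\int F_\theta\,G_j(d\theta)$. The atoms $\phi_l$ are i.i.d. from $H$ and independent of the weights. With $\beta_l'\sim\mathrm{Beta}(1,\gamma)$ i.i.d., put $T_0=1$, $T_l=\prod_{i\le l}(1-\beta_i')$ and $\beta_l=T_{l-1}-T_l$. The weights are

$$
\pi_{jl}=\pi'_{jl}\prod_{i<l}(1-\pi'_{ji}),\qquad
\pi'_{jl}\overset{\text{ind}}{\sim}p_j\,\mathrm{Beta}(\alpha_0\beta_l,\alpha_0T_l)+(1-p_j)\,\delta_0 .
$$

We write $\mathbf G=(G_1,\dots,G_J)$, $\Pi$ for the prior and $\Pi_n$ for the posterior.

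**Review of HDP and other priors:** The HDP is the case $p_1=\dots=p_J=1$. Exact zero weights also appear in Williamson et al. (2010) and D'Angelo, Nipoti and Ongaro (2025).

### 2.2 Posterior Recovery of Clusters

**One group:** For identifiable kernels, recovery of a finite mixing measure is studied by Rousseau and Mengersen (2011), Nguyen (2013), and Guha, Ho and Nguyen (2021). Ascolani (2026) matches each true component to one stick-breaking atom of a Dirichlet process mixture. Local rates for infinite Gaussian mixtures appear in arXiv:2612.13478. Miller (2023) obtains almost-everywhere consistency from Doob's theorem, for priors that give finite mixtures positive mass.

**Many groups:** Tang et al. (2014), Nguyen (2016) and Do et al. (2025) prove contraction in topic models or in the HDP as the number of groups tends to infinity. Here that number is fixed.

**Borrowed ideas:** Polynomial families are due to Belkin and Sinha (2015). Generic identifiability and polynomial invariants are standard in algebraic statistics (Allman, Matias and Rhodes, 2009; Drton, Sturmfels and Sullivant, 2009). The benefit of a vanishing concentration parameter appears in Ascolani et al. (2023) and Ohn and Lin (2023). Our passage from prior to frequentist probabilities is in the spirit of remote contiguity (Kleijn, 2021).

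## 3 Finite Plaid Mixtures

### 3.1 Assumptions

**(K)** The parameter set $\Theta\subset\mathbb R^e$ is open and semialgebraic. There is a statistic $\psi=(\psi_0,\dots,\psi_d)$ with $\psi_0\equiv1$ such that $g(\theta)=\int\psi\,dF_\theta$ is polynomial and $\int|\psi|^2dF_\theta\le C(1+|\theta|)^C$. The base measure $H$ has a finite moment of some positive order, and a density that is positive on $\Theta$ and belongs to $L^s$ for some $s>1$.

**(P)** The hyperparameters are independent. Each of $\alpha_0,\gamma>0$ is fixed or has a gamma prior, and each $p_j\in(0,1]$ is fixed or has a beta prior. Either no $p_j$ is fixed at one, or $\alpha_0$ has a gamma prior.

Assumption (K) covers Gaussian kernels with normal-inverse-gamma or normal-inverse-Wishart base measure, with $\psi$ a vector of monomials. It covers categorical and latent class kernels with Dirichlet base measures, with $\psi$ the cell indicators. Assumption (P) includes the hyperpriors of Bi and Ji.

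### 3.2 The Identified Set

A *pattern* $S=(A_1,\dots,A_K)$ is a finite list of nonempty sets covering $\{1,\dots,J\}$. The set $A_k$ consists of the groups that use cluster $k$. Let $\Omega_S$ be the set of $x=(w,\theta_1,\dots,\theta_K)$ in which the $\theta_k\in\Theta$ are distinct, the rows of $w$ are probability vectors, and $w_{jk}>0$ exactly when $j\in A_k$. It is open in an affine space, and "almost every" refers to Lebesgue measure there. Define $\mathbf G(x)$ and $\Psi(x)$ by

$$
G_j(x)=\sum_kw_{jk}\delta_{\theta_k},\qquad \Psi_j(x)=\sum_kw_{jk}\,g(\theta_k).
$$

Choose an arbitrary null set $N_{S'}\subset\Omega_{S'}$ for every pattern $S'$, of every size. The *identified set* at $x$ is

$$
\mathcal I(x)=\{\mathbf G(x'):\ x'\in\Omega_{S'}\setminus N_{S'}\text{ for some }S',\ \Psi(x')=\Psi(x)\}.
$$

The null sets remove explanations that rely on a coincidence. For example, linearly dependent documents can each be given their own topic, but linearly dependent topics form a null set when the vocabulary is large enough. We call $S$ *identifiable* if the null sets can be chosen so that $\mathcal I(x)=\{\mathbf G(x)\}$ for almost every $x\in\Omega_S$.

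An *extension* of $S$ adds one positive weight. It lets a group $j$ use either a cluster $\theta=\theta_k$ that it skipped or a new cluster $\theta$. Let $v$ be the vector with $j$th block $g(\theta)-\Psi_j(x)$ and other blocks zero. We call $S$ *regular* if, for each extension, there is an $x\in\Omega_S$ (and a $\theta$, if it is new) at which the differential $\mathrm D\Psi$ is injective and $v$ lies outside its range.

Finally, $W(\mathbf G,\mathbf G')$ denotes the largest over $j$ of the Wasserstein-1 distances between $G_j$ and $G'_j$. The underlying metric is the chordal one, $|\theta-\theta'|/\{(1+|\theta|^2)(1+|\theta'|^2)\}^{1/2}$, which is totally bounded. Thus $W$ metrizes weak convergence.

## 4 Properties of the Posterior

### 4.1 Properties of PAM

Let $\mathbb P$ be the joint law of parameters and data under PAM. Let $\mathbb Q_S$ be their law under an oracle that knows $S$, draws the $\theta_k$ independently from $H$, and draws each row of $w$ independently and uniformly from its simplex.

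**Proposition 1.** *Under (P), for each $S$ there are constants $A,C$ such that*

$$
\mathbb Q_S(E)\le C(\log n)^A\,\mathbb P(E)
$$

*for all $n\ge3$ and all events $E$ determined by the first $n$ observations of each group.*

The proof is in Appendix A.1. Its idea is that all groups can skip an atom holding nearly all the top-level mass, which lowers the effective concentration to order $1/\log n$.

Next, put $m^M_j=\sum_{l\le M}\pi_{jl}g(\phi_l)$. For a polynomial $f(m_1,\dots,m_J)$ that is homogeneous in each block, expand

$$
f(m^M)=\sum_\nu c_\nu(\phi)\,\pi^\nu
$$

in monomials of the weights. We say that $\pi^\nu$ *occurs* in $f$ if $c_\nu$ is not the zero polynomial. This is unaffected by relabeling the atoms or increasing $M$.

**Proposition 2.** *Under (K) and (P), for each such $f$ there are $C,c>0$ such that, for all $M\ge1$ and $\tau\in(0,1)$,*

$$
\Pi\big(|f(m^M)|<\tau\,\pi^\nu\text{ for some }\pi^\nu\text{ occurring in }f(m^M)\big)\le CM^C\tau^c .
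$$

The proof is in Appendix A.2. We can now state the main result.

**Theorem 1.** *Assume (K) and (P), and fix any null sets and any pattern $S$. There are $\kappa,B>0$ such that, for almost every $x^0=(w,\theta)\in\Omega_S$, the following hold almost surely for data generated from $x^0$.*

*(a) For every $\varepsilon>0$, $\;\Pi_n\{W(\mathbf G,\mathcal I(x^0))\le\varepsilon\}\to1$.*

*(b) If $\mathcal I(x^0)=\{\mathbf G(x^0)\}$, then with posterior probability tending to one there are distinct $l_1,\dots,l_K$ such that*

$$
\max_k|\phi_{l_k}-\theta_k|+\max_{j,k}|\pi_{jl_k}-w_{jk}|+\max_j\sum_{l\notin\{l_1,\dots,l_K\}}\pi_{jl}\ \le\ n^{-\kappa}. \tag{1}
$$

*(c) If in addition $S$ is regular, (1) holds with $n^{-1/2}(\log n)^B$ on the right.*

The proof is in Appendix A.3.

**Remark 1.** Under (b), each true cluster is represented by a single atom, common to all groups that use it. Declaring atom $l$ present in group $j$ when $\pi_{jl}>1/\log n$ therefore returns $K$ and $S$, up to relabeling, with posterior probability tending to one.

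**Corollary 1.** *Assume also that the sample space is finite and $\psi$ consists of the cell indicators. Let $\mathcal C_n$ be confidence sets with $\liminf_n\Pr_x(\mathbf G(x)\in\mathcal C_n)>0$ for almost every $x$ of every pattern. For almost every $x^0$, any set $\mathcal K$ with $\Pr_{x^0}(\mathcal C_n\subset\mathcal K)\to1$ satisfies $\Pi_n\{W(\mathbf G,\mathcal K)\le\varepsilon\}\to1$ almost surely, for all $\varepsilon>0$.*

Indeed, take as null sets those on which coverage fails. Every point of $\mathcal I(x^0)$ generates the same data law as $x^0$. It is thus covered with probability bounded away from zero, and so belongs to $\mathcal K$. Theorem 1(a) gives the claim.

### 4.2 Properties of HDP

Theorem 1 includes the HDP with a gamma prior on $\alpha_0$. The next result shows that the last condition in (P) cannot simply be dropped.

**Theorem 2.** *Consider the HDP with fixed $\gamma$ and fixed $\alpha_0\ge1$, the categorical kernel $F_\theta=\theta$, and a Dirichlet base measure. Fix distinct strictly positive probability vectors $a,b$ and any $\eta>0$. Let $D_n$ be the event that some atom is within $n^{-\eta}$ of $a$ and some atom is within $n^{-\eta}$ of $b$, each having weight at least $1/n$ in some group. Then, uniformly over all datasets,*

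$$
\Pi_n(D_n)\le n^{-\eta/2+o(1)} .
$$

The proof is in Appendix A.4.

## 5 Case Studies

Theorem 1 reduces posterior recovery to algebraic questions that do not involve the prior. We answer them for three kernels, with the base measures of Section 3.1.

**Theorem 3.** *Let $S$ have $K$ clusters.*

*(i) Gaussian kernel, with unknown mean and covariance. Every $S$ is identifiable and regular when $\psi$ contains all monomials up to a sufficiently high degree.*

*(ii) Two categorical variables, independent within clusters and each with more than $K$ levels. The pattern is identifiable if and only if no group has two clusters exclusive to it. It is then regular.*

*(iii) Topic model, with $K\ge2$ and more than $K$ words. The pattern is identifiable if and only if*

$$
\Big|\Big(\bigcup_{k\in T}A_k\Big)\setminus A_l\Big|\ge|T|+1\quad\text{for all }l\text{ and all nonempty }T\subset\{1,\dots,K\}\setminus\{l\}. \tag{2}
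$$

*It is then regular.*

*When the condition in (ii) or (iii) fails, $\mathcal I(x)$ has more than one point for almost every $x\in\Omega_S$, whatever the null sets.*

The proof is in Appendix A.5. It uses familiar tools. In particular, identifying factors from the hyperplanes created by zeros goes back to Reiersøl (1950), and is developed for simplex factorization by Abdolali and Gillis (2021).

**Gaussian data:** The statistic $\psi$ enters only the analysis. Part (i) therefore gives the nearly parametric rate, at almost every finite truth, for the exact Gaussian model and hyperpriors of Bi and Ji.

**Categorical data:** In (ii) and (iii), a single group cannot identify two clusters, yet finitely many groups give the same rate. For example, (2) holds if each document skips exactly one topic and each topic is skipped by $K$ documents. No anchor words are present, and for $K\ge3$ there are no single-topic documents. At almost every such truth, with $\gamma$ and $\alpha_0\ge1$ fixed, the rate is nearly parametric when all $p_j<1$. By Theorem 2, no polynomial rate holds when all $p_j=1$.

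## 6 Discussion

For polynomial kernels, PAM recovers almost every identifiable finite plaid mixture, although it assigns these mixtures probability zero. The proof uses the prior only through Propositions 1 and 2 and simple tail bounds, so it applies to other priors with those properties.

The results have limits. They exclude a null set of truths, keep $J$ fixed, and assume a correct kernel. We have not treated the rounded Gaussian kernel for counts. Sharing is read from the sizes of the weights, and we do not claim that the posterior probability of an exactly zero weight tends to one. Theorem 2 excludes polynomial rates but does not establish inconsistency, and it leaves fixed $\alpha_0<1$ open.

## Appendix A

The positive constants $c,C$ may change from line to line.

### A.1 Proof of Proposition 1

Put $h=1/\log n$. Suppose first that no $p_j$ is fixed at one. Restrict the hyperparameters to a compact subset of $(0,\infty)^2\times(0,1)^J$ of positive prior probability, and require that:

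1. $T_1\in[h/2,h]$ and every group skips atom 1;
2. for $l=2,\dots,K+1$, we have $\beta'_l\in[1/3,2/3]$ and no group skips atom $l$.

Since $\Pi(T_1\le t\mid\gamma)=t^\gamma$, this event has probability at least $ch^C$. If instead $\alpha_0$ has a gamma prior, require $\alpha_0\in[h/2,h]$ and impose condition 2 on atoms $1,\dots,K$. The probability is again at least $ch^C$.

On either event, condition on $\beta$, the hyperparameters and the skipping indicators. Independently across groups, the weights of the $K$ designated atoms and the remaining mass are Dirichlet$(a_1,\dots,a_{K+1})$, with $ch\le a_k\le Ch$. Let $a=\sum_ka_k$.

Fix an assignment of one group's observations to clusters that is allowed by $S$, with counts $n_k$. Rising factorials satisfy $(a_k)_{n_k}\ge a_k(n_k-1)!$ for $n_k\ge1$, and

$$
(a)_n\le a\,(n-1)!\,e^{a(1+\log n)}\le C(n-1)! .
$$

The corresponding assignment to the designated atoms therefore has conditional probability

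$$
\frac{\prod_k(a_k)_{n_k}}{(a)_n}\ge ch^K\,\frac{\prod_{n_k>0}(n_k-1)!}{(n-1)!}.
$$

If the group uses $q$ clusters in $S$, the probability of the assignment under $\mathbb Q_S$ is

$$
\frac{(q-1)!\prod_kn_k!}{(n+q-1)!}\le(q-1)!\,\frac{\prod_{n_k>0}(n_k-1)!}{(n-1)!}.
$$

Given the assignments in all groups, the data have the same law in both models, because the atoms are i.i.d. from $H$. Multiplying over groups and summing over assignments proves the claim. ∎

### A.2 Proof of Proposition 2

Let $\Delta$ be the total degree of $f$. There are at most $(JM)^\Delta$ monomials, so it suffices to treat one occurring $\pi^\nu$. Fix $t\in(0,1/2)$.

*The coefficient.* Up to relabeling, $c_\nu$ belongs to a finite list of nonzero polynomials in at most $\Delta$ atoms. The inequality of Brudnyi and Ganzburg (1973) states that a polynomial of degree at most $q$ is smaller in modulus than $\epsilon$ times its supremum on a cube only on a fraction $C\epsilon^{1/q}$ of that cube. Hence $\{|c_\nu|<t\}$ has volume at most $CR^Ct^c$ inside the centered cube of side $R\ge1$. Hölder's inequality and the moment condition give

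$$
\Pi(|c_\nu|<t)\le CR^Ct^c+CR^{-c}.
$$

Taking $R$ to be a small power of $1/t$ yields $\Pi(|c_\nu|<t)\le Ct^c$.

*The weights.* Condition on the atoms, $\beta$, the hyperparameters and the skipping indicators. We may assume that $\pi^\nu$ involves no skipped weight, since otherwise it is zero. For unskipped $(j,l)$ with $l\le M$, put $u_{jl}=\pi_{jl}/\prod_{i\le M}(1-\pi'_{ji})$ and $z_{jl}=\log u_{jl}$. Then, summing over unskipped indices,

$$
\operatorname{logit}\pi'_{jl}=z_{jl}-\log\Big(1+\sum_{l<i\le M}e^{z_{ji}}\Big).
$$

This change of variables is triangular with unit Jacobian, and its partial derivatives have modulus at most one. The logit of a Beta$(a,b)$ variable has a log-density with derivative in $(-b,a)$. So every partial derivative of the joint log-density of $z$ has modulus at most $\alpha_0M$. A density $\varrho$ on $\mathbb R$ with $|\varrho'|\le L\varrho$ satisfies $\varrho\le\int|\varrho'|\le L$. Each $z_{jl}$ thus has conditional density at most $\alpha_0M$ given the others.

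Consider a polynomial $P(u)=\sum_ib_iu^i$ of degree at most $\Delta$, and $u>0$. If $|\log(u/|\zeta|)|>2t$ for every nonzero complex root $\zeta$, then every root satisfies $|u-\zeta|\ge(t/2)(u+|\zeta|)$. Factoring $P$ gives

$$
|P(u)|\ge(t/2)^\Delta\sum_i|b_i|u^i. \tag{A.1}
$$

When $u$ is one of the $u_{jl}$ and the $b_i$ depend only on the others, (A.1) fails with probability at most $4t\Delta\alpha_0M$.

By homogeneity, the ratio $f(m^M)/\pi^\nu$ is unchanged when $\pi$ is replaced by $u$. Apply (A.1) to the first variable in $u^\nu$, retain the coefficient of the power it has in $u^\nu$, and repeat with the next variable. After at most $\Delta$ steps the retained coefficient is $c_\nu(\phi)$, because $u^\nu$ has full degree $\Delta$. Therefore

$$
|f(m^M)|\ge(t/2)^{\Delta^2}|c_\nu(\phi)|\,\pi^\nu
$$

except with conditional probability at most $4t\Delta^2\alpha_0M$. Since $\mathbb E\alpha_0<\infty$, choosing $t$ with $t(t/2)^{\Delta^2}=\tau$ proves the claim for small $\tau$. Enlarging $C$ covers the remaining values. ∎

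### A.3 Proof of Theorem 1

Let $I$ be the ideal of polynomials in the $Jd$ nonconstant coordinates that vanish on $\Psi(\Omega_S)$. It is prime, being the kernel of a homomorphism into a polynomial ring. Take finitely many generators and homogenize them in each block using its zeroth coordinate. Call the resulting family $\mathcal F$, and let $\Delta\ge1$ bound its degrees.

Write $S'\preceq S$ if every $f\in\mathcal F$ vanishes on $\Psi(\Omega_{S'})$. By homogeneity, this holds exactly when no monomial in the weights allowed by $S'$ occurs in any $f\in\mathcal F$. In particular, the relation survives deleting clusters from $S'$. Put $m^0=\Psi(x^0)$.

**Lemma 1.** *There are $B_0$ and deterministic $M=M_n\le(\log n)^{B_0}$ with the following property. For almost every $x^0\in\Omega_S$, almost surely, the posterior probability tends to one that the atoms are distinct and*

$$
\max_j\sum_{l>M}\pi_{jl}\le\frac1n,\qquad\max_{l\le M}|\phi_l|\le(\log n)^{B_0},\qquad|m^M-m^0|\le\frac{(\log n)^{B_0}}{\sqrt n}, \tag{A.2}
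$$

$$
\pi^\nu\le n^{-1/2}(\log n)^{B_0}\quad\text{whenever }\pi^\nu\text{ occurs in }f(m^M)\text{ for some }f\in\mathcal F. \tag{A.3}
$$

*Proof.* Let $n_i=2^i$, and let $\bar\psi_j$ be the average of $\psi$ over the first $n_i$ observations of group $j$. Take $A$ from Proposition 1. Choose $b_1,\dots,b_4$ successively large, and set $M=\lceil i^{2b_1+2}\rceil$. Outside an event $\mathcal B_i$ of $\mathbb P$-probability $O(i^{-A-3})$, the following hold.

1. We have $\gamma\le i^{b_1}$ and $p_j\ge i^{-b_1}$ for all $j$.
2. We have $\sum_{l>M}\pi_{jl}\le n_i^{-2}$. This is Markov's inequality, since on event 1 the conditional mean is $\{1-p_j/(1+\gamma)\}^M\le e^{-i^2/2}$.
3. The atoms are distinct and $\max_{l\le M}|\phi_l|\le i^{b_2}$.
4. We have $|\bar\psi_j-m_j^M|\le n_i^{-1/2}i^{b_3}$. On event 2, the probability that one of these observations comes from an atom beyond $M$ is at most $J/n_i$. On event 3, Chebyshev's inequality applies to $\psi(y)$ times the indicator that the label of $y$ is at most $M$.
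5. We have $\pi^\nu\le i^{b_4}|f(m^M)|$ for all $f\in\mathcal F$ and all monomials occurring in $f$, by Proposition 2.

The conditional probabilities $\xi_n$ of $\mathcal B_i$, given $n$ observations per group, form a $\mathbb P$-martingale. The maximal inequality and Proposition 1 give

$$
\mathbb Q_S\Big(\max_{n_i\le n\le2n_i}\xi_n>1/i\Big)\le Ci^A\cdot i\,\mathbb P(\mathcal B_i)=O(i^{-2}).
$$

By Borel–Cantelli, $\mathbb Q_S$-almost surely $\xi_n\le1/i$ for all large $i$ and all $n_i\le n<2n_i$. The oracle prior is equivalent to Lebesgue measure, so Fubini's theorem gives the same conclusion under almost every $x^0$.

Finally, $|\bar\psi_j-m_j^0|\le i\,n_i^{-1/2}$ eventually, by the law of the iterated logarithm. Each $f\in\mathcal F$ is locally Lipschitz and vanishes at $m^0$. Since $i\asymp\log n$, the lemma follows. ∎

We use three standard facts. For the last two, see Bochnak, Coste and Roy (1998, Sections 2.2, 2.8 and 3.3).

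- **(F1)** Algebraically independent real polynomials have a Jacobian of full row rank almost everywhere.
- **(F2)** A polynomial image of a semialgebraic set is semialgebraic, of no larger dimension. The dimension of a nonempty semialgebraic set $Z$ equals that of its vanishing ideal, and $\dim(\overline Z\setminus Z)<\dim Z$.
- **(F3)** If a prime ideal in $q$ variables has dimension $r$, the Jacobian of its generators has a minor of order $q-r$ outside the ideal.

**Lemma 2.** *Let $S'\preceq S$, and let $U\subset\Omega_{S'}$ be open and semialgebraic. For almost every $x^0\in\Omega_S$:*

*(i) if $m^0\in\overline{\Psi(U)}$, then $m^0\in\Psi(U\setminus N_{S'})$;*

*(ii) if $\mathrm D\Psi(x^0)$ is not injective, then $\mathcal I(x^0)$ is infinite.*

*Proof.* Choose a maximal set of coordinates of $\Psi$ that are algebraically independent on $\Omega_S$. Their number $r$ is the dimension of $I$. Let $\rho$ be the projection onto them, let $V$ be the zero set of $I$, and let $Z=\Psi(U)\subset V$. Almost every $z\in\mathbb R^r$ has three properties.

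First, $V\cap\rho^{-1}(z)$ is finite. This is because each remaining coordinate satisfies on $V$ a nontrivial polynomial equation whose coefficients are polynomials in $\rho$.

Second, $z\notin\rho(\overline Z\setminus Z)$, by (F2).

Third, $L_z=\{x'\in U:\rho\Psi(x')=z\}$ is empty or a manifold of codimension $r$, and $N_{S'}$ is null in it. This follows from Sard's theorem and the coarea formula.

By (F1), $z=\rho(m^0)$ has these properties for almost every $x^0$. If $m^0\in\overline Z$, the second gives $m^0=\Psi(x')$ for some $x'\in L_z$. By the first, $\Psi$ is constant on a neighborhood of $x'$ in $L_z$. By the third, this neighborhood is not contained in $N_{S'}$. This proves (i).

For (ii), take $U=\Omega_S$ and $x'=x^0$. If $\mathrm D\Psi(x^0)$ is not injective, the neighborhood has positive dimension and contains infinitely many points outside $N_S$. ∎

We also need a way to bound the number of clusters. Partition $\Theta$ into $L$ cells. Both $\Psi(x')$ and the cell masses of the $G_j(x')$ are sums of contributions from the clusters. By Carathéodory's theorem for cones, we can multiply the weight columns by nonnegative constants, preserving all these sums, so that at most $J(d+1+L)$ columns remain nonzero. Row sums are preserved because $\psi_0=1$. We call this *reducing* $x'$.

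**Proof of (a).** For each integer $i$ and each $S'\preceq S$, cover $\Omega_{S'}$ by finitely many open semialgebraic subsets on which $\mathbf G$ has $W$-diameter at most $1/i$. Fix $x^0$ for which Lemma 1 holds and Lemma 2 holds for all these countably many sets. We claim that for each $i$ there is $\epsilon_i>0$ such that

$$
S'\preceq S,\quad x'\in\Omega_{S'},\quad|\Psi(x')-m^0|<\epsilon_i\quad\Longrightarrow\quad W(\mathbf G(x'),\mathcal I(x^0))\le2/i. \tag{A.4}
$$

Reduce $x'$ using cells of chordal diameter at most $1/i$. This moves $\mathbf G(x')$ by at most $1/i$, and places the result in one of finitely many covering sets $U$. Choose $\epsilon_i$ smaller than the distance from $m^0$ to each of the corresponding sets $\overline{\Psi(U)}$ that does not contain it. The reduced point then lies in a set $U$ with $m^0\in\overline{\Psi(U)}$. Lemma 2(i) gives (A.4).

Now take a posterior draw satisfying Lemma 1. Call a weight *heavy* if it is at least $n^{-1/(4\Delta)}$, and *light* otherwise. The largest total light weight in a group is

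$$
\lambda\le Mn^{-1/(4\Delta)}+1/n .
$$

Delete the light weights and renormalize, obtaining $x'\in\Omega_{S'}$ for some $S'$. By (A.2),

$$
W(\mathbf G,\mathbf G(x'))\le\lambda,\qquad|\Psi(x')-m^0|\le(\lambda+n^{-1/2})(\log n)^C. \tag{A.5}
$$

A monomial of degree at most $\Delta$ in heavy weights is at least $n^{-1/4}$. For large $n$, (A.3) shows that none occurs in any $f\in\mathcal F$. Hence $S'\preceq S$, and (A.4) and (A.5) prove (a).

**Proof of (b).** Assume $\mathcal I(x^0)=\{\mathbf G(x^0)\}$. By Lemma 2, $\mathrm D\Psi(x^0)$ is injective, and

$$
m^0\notin\overline{\Psi(\Omega_{S''})}\quad\text{for every }S''\preceq S\text{ that is not a relabeling of }S. \tag{A.6}
$$

Let $K_*=\max\{K+1,J(d+2)\}$. If $S'$ has more than $K_*$ clusters, reduce $x'$ using one cell. Then restore deleted clusters, with zero weight, until there are exactly $K_*$. Thus, unless $S'$ is a relabeling of $S$, the point $\Psi(x')$ lies in one of the finitely many closed sets in (A.6) with at most $K_*$ clusters. For large $n$ this contradicts (A.5).

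So $x'$ has $K$ clusters and as many positive weights as $x^0$. By (A.4), $\mathbf G(x')\to\mathbf G(x^0)$ uniformly over the draws considered. Each true atom is therefore approached by exactly one atom of $x'$. After relabeling, $x'\in\Omega_S$ and $x'\to x^0$. In particular, the heavy weights are bounded away from zero, and injectivity of the differential gives

$$
|x'-x^0|\le C|\Psi(x')-m^0|. \tag{A.7}
$$

Adding a light weight $\pi_{jl}$, $l\le M$, to the heavy ones gives an extension $S^+$ of $S$. Since $m^0\in\overline{\Psi(\Omega_{S^+})}$, (A.6) implies $S^+\not\preceq S$. Some monomial in the weights of $S^+$ therefore occurs in some $f\in\mathcal F$. Since $S\preceq S$, it contains $\pi_{jl}$, to a power $q$ with $1\le q\le\Delta$. Its other factors are heavy, so (A.3) gives

$$
\pi_{jl}\le C\{n^{-1/2}(\log n)^{B_0}\}^{1/q}. \tag{A.8}
$$

Summing over $l\le M$ gives $\lambda\le n^{-1/(2\Delta)}(\log n)^C$. Together with (A.5) and (A.7), this proves (1) with $\kappa=1/(3\Delta)$.

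**Proof of (c).** It suffices to show that $q=1$ is possible in (A.8). Constants depending on $x^0$ are then absorbed by one more factor of $\log n$.

The condition defining regularity is open. By (F3), we can choose a point $x$ where it holds and where the generators of $I$ have Jacobian rank at least $Jd-r$ at $\Psi(x)$. Their differentials annihilate the range of $\mathrm D\Psi(x)$, which has dimension at least $r$. Their common kernel is therefore exactly this range. So some $f\in\mathcal F$ has nonzero derivative at $\Psi(x)$ in the direction $v$.

Add $t\,g(\theta)$ to the $j$th block of $\Psi(x)$. By homogeneity, the value of $f$ becomes a power of $1+t$ times $f(\Psi(x)+tv/(1+t))$. Its derivative at $t=0$ is nonzero. Hence a monomial in the weights of $S^+$, of degree exactly one in the new weight, occurs in $f$. ∎

### A.4 Proof of Theorem 2

Put $\delta=n^{-\eta}$ and $u=1/(4J)$. No constant below depends on the data.

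*Step 1: truncation.* Let $\hat P_j$ be the empirical distribution of group $j$. Consider the event that, for every $j$, $\pi_{jj}\ge1-1/n$ and $\phi_j\ge(1-1/n)\hat P_j$ coordinatewise. The condition on $\pi_{jj}$ has probability at least $cn^{-\alpha_0}$ when $\beta_j$ is bounded away from 0 and 1. The condition on $\phi_j$ holds on a ball of radius $c/n$ at distance at least $c/n$ from the boundary of the simplex. The event thus has prior probability at least $n^{-C}$. On it, the likelihood is at least $(1-1/n)^{2nJ}\ge16^{-J}$ times its maximum. Hence

$$
\Pi_n(E)\le n^C\,\Pi(E)\quad\text{for every event }E .
$$

Let $N=\min\{m:T_m\le u\}$. Then $N-1$ is Poisson with mean $\gamma\log(1/u)$. Also, $\sum_{l>M}\pi_{jl}$ has mean $\{\gamma/(1+\gamma)\}^M$. Take $M=\lceil C'\log n\rceil$ with $C'$ large, and $N_0=\log n/\sqrt{\log\log n}$. Outside an event of posterior probability $O(\delta)$, we have $N\le N_0$ and all weights beyond $M$ are below $1/n$.

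It remains to bound $\Pi_n(D,\ N\le N_0)$. Here $D$ is the event that $a$ and $b$ are each within $\delta$ of one of the first $M$ atoms.

*Step 2: making one top-level weight dominant.* Suppose that $N=m$ and that $k$ maximizes $\prod_j\pi_{jk}$ over $k\le m$. Replace $\beta_l$ by $u\beta_l$ for $l\le m$, $l\ne k$, and add the removed mass to $\beta_k$. This map is injective with Jacobian $u^{m-1}$, and afterwards $\beta_k\ge(1-u)^2\ge1-2u$. It preserves $T_m$, the event $D$, the likelihood, and the conditional law of all later weights.

Apart from unchanged factors, the prior density of $(\beta_l,\pi_{jl})_{l\le m}$ is

$$
\prod_{l\le m}T_{l-1}^{-1}\;\prod_{l\le m}\Gamma(\alpha_0\beta_l)^{-J}\;\prod_{l\le m}\Big(\prod_j\pi_{jl}\Big)^{\alpha_0\beta_l}.
$$

The map multiplies the first product by at least $u^m$, since originally $T_{l-1}>u$. It multiplies the second by at least $c^m$, since $1/\Gamma(t)\asymp t$ on $(0,\alpha_0]$. It does not decrease the third, by the choice of $k$. Consequently,

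$$
\Pi_n(D,\ N\le N_0)\le\sum_{k\le m\le N_0}C^m\,\Pi_n(D,\ \beta_k\ge1-2u). \tag{A.9}
$$

*Step 3: moving an atom.* The atom $\phi_k$ is at distance at least $|a-b|/2$ from $a$ or from $b$. By symmetry it suffices, for $l\le M$ with $l\ne k$, to bound the posterior probability of

$$
E=\{\beta_k\ge1-2u,\quad|\phi_k-a|\ge|a-b|/2,\quad|\phi_l-a|\le\delta\}.
$$

For $0\le t\le t_0$, define $\Phi_t$, simultaneously for all $j$, by

$$
\pi_{jl}\mapsto(1-t)\pi_{jl},\qquad\pi_{jk}\mapsto\pi_{jk}+t\pi_{jl},\qquad\phi_l\mapsto\tilde\phi_l=\frac{\phi_l-t\phi_k}{1-t}.
$$

This injective map preserves the distribution of every group. For a small fixed $t_0$, its Jacobian is bounded below, and on $E$ it keeps $\tilde\phi_l$ in a compact subset of the open simplex.

Let $\xi=\min_j\pi_{jk}/(\pi_{jk}+\pi_{jl})$. Because $\alpha_0\ge1$, we have $\alpha_0\beta_k-1\ge-2u$ on $E$. Given $\beta$, the map therefore multiplies the prior density by at least

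$$
c\prod_j(1+t\pi_{jl}/\pi_{jk})^{-2u}\ge c\,\xi^{2uJ}=c\,\xi^{1/2}.
$$

For $E_i=E\cap\{2^{-i-1}<\xi\le2^{-i}\}$, this gives $\Pi_n(\Phi_tE_i)\ge c2^{-i/2}\Pi_n(E_i)$.

A point of $\Phi_tE_i$ determines $t$ to within $2^{-i}$, because $\xi$ is mapped to $t+(1-t)\xi$. It also determines $t$ to within $C\delta$, because $1-t=|\phi_l-\phi_k|/|\tilde\phi_l-\phi_k|$ and $|\phi_l-a|\le\delta$. So at least $c/\min(2^{-i},\delta)$ of the sets $\Phi_tE_i$ are disjoint. Their posterior probabilities sum to at most one, whence

$$
\Pi_n(E)\le C\sum_{i\ge0}2^{i/2}\min(2^{-i},\delta)\le C\sqrt\delta .
$$

Sum over $l\le M$ and substitute in (A.9). Since $MN_0^2C^{N_0}=n^{o(1)}$, the theorem follows. ∎

### A.5 Proof of Theorem 3

Write $P_j=\sum_kw_{jk}F_{\theta_k}$, and let $w_k$ be the $k$th column of $w$.

**(i)** Up to constants, a Gaussian moment generating function and its first parameter derivatives are the monomials of degree at most two times $e^{Q}$. Here $Q$ is a quadratic with $Q(0)=0$. For distinct parameters the exponents differ, so all these functions are linearly independent.

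Fix $K+1$ distinct parameters. Once $\psi$ has high enough degree, the vectors $g(\theta_k)$ and their first derivatives, $k\le K+1$, are linearly independent. Applying this within each group proves regularity.

It also shows that the moment vectors of mixtures with more than $K$ components fill a set of larger dimension than those of mixtures with at most $K$. So, in a pattern where some group uses more than $K$ clusters, only a null set of points gives that group the moments of a mixture with at most $K$ components. Discard these sets.

Two mixtures of at most $K$ Gaussians coincide if their moments agree up to a degree depending only on $K$ and the dimension (Belkin and Sinha, 2015). Their mixing measures then coincide by linear independence. This proves identifiability.

**(ii)** Write $F_{\theta_k}=a_k\otimes b_k$, with $d_1,d_2>K$ levels. In a pattern with $K'$ clusters, the matrix $\sum_jP_j$ has rank $\min(K',d_1,d_2)$ outside a null set. After discarding these sets, every competitor has $K'=K$.

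If no group has two exclusive clusters, then almost everywhere no two $w_k$ are proportional, the $a_k$ are independent, and the $b_k$ are independent. Under these conditions, $\sum_kw_k\otimes a_k\otimes b_k$ has a unique decomposition into $K$ rank-one terms (Kruskal, 1977). This proves identifiability.

For regularity, extend $a_1,\dots,a_{K+1}$ and $b_1,\dots,b_{K+1}$ to bases, where index $K+1$ denotes a generic new cluster. Suppose that

$$
\sum_{k\le K+1}u_k\otimes a_k\otimes b_k+\sum_{k\le K}w_k\otimes(\dot a_k\otimes b_k+a_k\otimes\dot b_k)=0,
$$

where the entries of each $\dot a_k$ and $\dot b_k$ sum to zero. For $i\ne k$, the coefficient of $a_i\otimes b_k$ gives $\dot a_{k,i}w_k+\dot b_{i,k}w_i=0$, with terms involving a nonexistent column omitted. Hence $\dot a_k$ is a multiple of $a_k$ and $\dot b_k$ is a multiple of $b_k$, so both vanish. Then every $u_k$ vanishes, which gives regularity.

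Conversely, suppose that clusters 1 and 2 are exclusive to group $j$. Their joint contribution equals

$$
w_{j1}(a_1+ta_2)\otimes b_1+a_2\otimes(w_{j2}b_2-tw_{j1}b_1)
$$

for every $t$. After normalizing the factors, this is a curve in $\Omega_S$ along which $\Psi$ is constant, and it has nonzero velocity when $a_1\ne a_2$. Lemma 2(ii) applies.

**(iii) Sufficiency.** In any pattern, let $r(Z)$ be the size of a maximum matching between a set $Z$ of groups and the clusters they use. The rank of $(P_j)_{j\in Z}$ is at most the smaller of $r(Z)$ and the vocabulary size. Equality holds outside a null set, since a matching exhibits a minor that is a nonzero polynomial. Discard these null sets.

At any remaining point, suppose that $(P_j)_{j\in Z}$ has rank $q\le K$ and keeps that rank when any one group is removed. Then every group of $Z$ is missed by some maximum matching. König's theorem gives a vertex cover of size $q$, and each vertex of this cover meets every maximum matching. The cover thus consists of clusters. So $Z$ uses exactly $q$ clusters, and they span the same space as its distributions.

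Now assume (2), and take the true $\theta_k$ to be linearly independent. Let $L$ be their span, let $L_l$ be the span without $\theta_l$, and let $Z_l$ be the set of groups that skip $l$. By Hall's theorem, the distributions in $Z_l$ span $L_l$ even after one group is removed. Likewise, all groups but any one span $L=L_1+L_2$.

By the preceding observation, any competitor has exactly $K$ clusters, they form a basis of $L$, and each $L_l$ is spanned by $K-1$ of them. Different $L_l$ omit different clusters. The cluster omitted by $L_k$ lies in $\bigcap_{l\ne k}L_l$, so it equals $\theta_k$. The weights then agree by linear independence.

*Regularity.* By Lemma 2(ii), $\mathrm D\Psi$ is injective almost everywhere. Suppose that an extension adds cluster $l$ to $j\in Z_l$. Choose $K-1$ other groups of $Z_l$ that span $L_l$. The exterior product of their distributions with $P_j$ vanishes on $\Omega_S$. Its derivative in the direction $v$ is nonzero, because $\theta_l\notin L_l$. So $v$ lies outside the range of $\mathrm D\Psi$. For a new cluster, take $\theta\notin L$ and use $K$ other groups that span $L$.

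*Necessity.* Suppose that (2) fails for $l$ and $T$. Then $Z=(\bigcup_{k\in T}A_k)\setminus A_l$ has $|Z|\le|T|$. For small $y\in\mathbb R^T$, consider the operation

$$
w_l\mapsto w_l+\sum_{k\in T}y_kw_k,\qquad w_k\mapsto(1-y_k)w_k,\qquad\theta_k\mapsto\frac{\theta_k-y_k\theta_l}{1-y_k}\quad(k\in T).
$$

It preserves every $P_j$. If the submatrix $w_{Z,T}$ always has a nonzero kernel, moving $y$ along that kernel preserves the pattern. Then $\mathrm D\Psi$ is nowhere injective, and Lemma 2(ii) applies.

Otherwise $w_{Z,T}$ is square, and invertible at some point. Pick $j\in Z$, and let $S^+$ add cluster $l$ to group $j$. Near that point, a small new weight $w_{jl}$ can be removed by choosing $y$ so that $w_{Z,T}\,y$ equals $-w_{jl}$ in row $j$ and zero elsewhere. Thus $\Psi$ maps an open subset of $\Omega_{S^+}$ into $\Psi(\Omega_S)$, which implies $S^+\preceq S$. Lemma 2(i) with $U=\Omega_{S^+}$ then gives, for almost every $x\in\Omega_S$, a second point of $\mathcal I(x)$. ∎
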